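# The Value of Multiple Pseudo-Samples in Non-Reversible Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Markov chain Monte Carlo for approximate Bayesian computation (ABC) can gain from $M$ pseudo-samples per iteration when the chain may be non-reversible, for instance through momentum or a systematic scan. For the usual reversible chain, under a positivity condition, one pseudo-sample is known to be within a factor of two of optimal. Without reversibility, the answer depends on the uniform variable in the accept/reject test. Suppose that each pseudo-sample matches the data with probability at most $\bar\tau<1$, and take as the baseline the reversible chain with one pseudo-sample and the same proposal. If the uniform is redrawn at every step, the largest possible variance reduction is asymptotic to $\kappa M$, where $\kappa\approx2.34$. Momentum and extra pseudo-samples together then save only a constant factor in running time. If the uniform is kept between steps, the largest possible reduction is asymptotic to $(1-\bar\tau)^{-M}/(M\bar\tau^2)$, and a single pseudo-sample can be arbitrarily far from optimal.

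## 1 Introduction

Approximate Bayesian computation (ABC) replaces an intractable likelihood by a comparison between observed and simulated data. Let $\pi$ be a prior on $\Theta$, let $\eta$ be a summary statistic and let $K\ge0$ be a kernel. A *pseudo-sample* $y\sim p(\cdot\mid\theta)$ receives the weight $W_\theta=K(\eta(y_{\rm obs})-\eta(y))$, and the target distribution is
$$\pi_K(d\theta)\propto\pi(d\theta)\,\tau(\theta),\qquad \tau(\theta)=\mathbb EW_\theta .$$
Except in Appendix B we use the uniform kernel $K(\eta)=\mathbf 1_{\{\|\eta\|<\epsilon\}}$, so that $\tau(\theta)$ is the probability of a match. We assume that $\tau(\theta)\le\bar\tau<1$ for all $\theta$. In applications $\bar\tau$ is usually small.

ABC-MCMC (Marjoram et al., 2003; Andrieu and Roberts, 2009) is the Metropolis–Hastings algorithm with $\tau(\theta)$ replaced by the average $T_\theta$ of $M$ independent copies of $W_\theta$. Write $Q_M$ for its transition kernel, $v(f,Q_M)$ for the asymptotic variance of its estimate of $\pi_K(f)$, and $v(f)=\mathrm{Var}_{\pi_K}(f)$. Bornn et al. (2017) proved that $v(f,Q_1)\le(2M-1)v(f,Q_M)$ when $Q_M$ is nonnegative definite, so extra pseudo-samples can at best halve the running time. Sherlock et al. (2017) strengthened this to $v(f,Q_1)+v(f)\le M\{v(f,Q_M)+v(f)\}$, for arbitrary exchangeable nonnegative weights.

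Both results rely on reversibility, and there is reason to doubt their conclusion without it. At a rejection a reversible chain loses one iteration, but a chain with momentum also loses its direction. When rejections are rare, such a chain can travel $L$ steps in order $L$ iterations instead of $L^2$ (Horowitz, 1991; Gustafson, 1998; Diaconis et al., 2000). It might therefore be worth paying for an accurate likelihood estimate in order to keep the momentum. We ask whether it is.

Algorithm 1 describes the samplers we consider. It uses an auxiliary variable $\xi$ with conditional law $q(d\xi\mid\theta)$, and an involution $\sigma$ of the pairs $z=(\theta,\xi)$. Put $\rho(dz)=\pi(d\theta)q(d\xi\mid\theta)$, and let $r$ be the density with respect to $\rho$ of the absolutely continuous part of $\rho\circ\sigma$. As in Tierney (1998), we choose $r$ so that $\{r>0\}$ is $\sigma$-invariant and $r\circ\sigma=1/r$ on this set.

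In the *fresh* version of the algorithm the state is $(\theta,\xi,T)$, with stationary distribution
$$\mu(d\theta,d\xi,dT)\propto\rho(d\theta,d\xi)\,T\,\mathbb P(T_\theta\in dT).$$
In the *persistent* version, which follows Neal (2020), the state also contains the variable $u$ of the accept/reject test. Under $\mu$ it is uniform on $(0,1)$ and independent of the rest. In both versions, $R$ is any Markov kernel on the state that preserves $\mu$ and does not change $\theta$.

> **Algorithm 1: ABC-MCMC with an auxiliary variable.** For $t=1,\dots,n$:
>
> 1. Set $(\theta',\xi')=\sigma(\theta,\xi)$. Draw $M$ independent pseudo-samples at $\theta'$ and let $T'$ be their average weight.
> 2. In the fresh version only, draw $u\sim\mathrm{Uniform}(0,1)$.
> 3. If $uT<r(\theta,\xi)T'$, move to $(\theta',\xi',T')$. In the persistent version this move also replaces $u$ by $uT/\{r(\theta,\xi)T'\}$.
> 4. Update the state by $R$, and record $\theta^{(t)}$.

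The fresh version in which $R$ redraws $\xi$ from $q$ is $Q_M$. If $\sigma(\theta,\xi)=(\theta+\xi,-\xi)$ and $R$ negates and partly refreshes $\xi$, we obtain a guided walk, and $Q_M$ is the corresponding random walk. If $\xi$ contains a coordinate label that $R$ advances cyclically, we obtain a systematic scan, and $Q_M$ is the random scan. Leapfrog proposals driven by the prior or by a surrogate posterior are also covered. We do not require $R$ to be reversible or skew-reversible, and it may depend on $T$.

We compare all of these samplers with the plain reversible chain $Q_1$ having the same $q$ and $\sigma$. No fresh sampler, for any $M$, reduces the running time by more than a factor $\kappa/(1-\bar\tau)$, and the constant $\kappa\approx2.34$ is best possible (Theorem 2 and Corollary 3). Persistent samplers can reduce it by a factor exponential in $M$, and we find the exact asymptotics of this factor (Theorem 4). For random-walk proposals of size $1/L$ on a torus, order $\log L$ pseudo-samples are necessary and sufficient to bring the running time from $L^2$ down to $L\log L$ (Proposition 5).

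Earlier work on non-reversible chains treats related comparisons. Andrieu and Livingstone (2021) order skew-reversible kernels with a common invariant distribution, Gagnon and Maire (2024) bound what can be lost by lifting a chain, and Chen et al. (1999) show that lifting improves mixing by at most about a square root. Neal (2020) introduced the persistent uniform in order to cluster rejections. Bou-Rabee (2026) and Oberdörster (2026) analyze it for Langevin samplers with exactly evaluated densities, and Murray and Graham (2016) discuss slice variables under noisy estimates. To our knowledge, the trade-off between non-reversibility and the number of pseudo-samples has not been determined before.

## 2 Efficiency of Non-Reversible ABC-MCMC

Let $H$ be the kernel of steps 1–3, which is $\mu$-reversible, and let $P=HR$ be the kernel of Algorithm 1. Throughout, $f\in L^2(\pi_K)$ is a function of $\theta$, chains start in stationarity, and $\bar f_n=n^{-1}\sum_{t=1}^nf(\theta^{(t)})$. We define
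$$v(f,P)=\liminf_{n\to\infty}n\,\mathrm{Var}_P(\bar f_n),$$
which is the usual asymptotic variance whenever that exists. Our lower bounds on $v(f,P)$ need no ergodicity assumption.

We measure running time as Bornn et al. (2017) do. Reaching a small variance $\delta$ on one processor costs $C^{\rm ser}_P=Mv(f,P)/\delta$ pseudo-samples, against $C^{\rm ser}_{Q_1}=v(f,Q_1)/\delta$. On $M$ processors it takes $C^{\rm par}_P=v(f,P)/\delta$ iterations, against $C^{\rm par}_{Q_1}=v(f,Q_1)/(M\delta)$ for $M$ independent copies of $Q_1$. We charge nothing for $R$, which can only favor $P$.

Let $\Gamma^{\rm fr}_M(\bar\tau)$ be the smallest constant $\Gamma$ such that $v(f,Q_1)\le\Gamma v(f,P)$ for all models with $\tau\le\bar\tau$, all fresh samplers with $M$ pseudo-samples, and all $f$. Define $\Gamma^{\rm pe}_M(\bar\tau)$ in the same way for persistent samplers. The largest possible saving in either running time is $\Gamma_M/M$.

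Our main tool removes $R$ from the problem and reduces it to the two points $z$ and $\sigma(z)$. For a kernel $H$ that is reversible for a finite measure, write
$$\mathcal E_H(g,h)=\langle g,(I-H)h\rangle,\qquad \mathcal V_H(h)=\|h\|^2-\|Hh\|^2 .$$
Thus $\mathcal V_H(h)$ is the integrated conditional variance of $h$ after one step.

Given independent, integrable $X,Y\ge0$, the *pair chain* has two sites. At site 0 it carries a weight $x$, draws a new copy of $Y$, and moves to site 1 with that weight if $ux<Y$. At site 1 the roles are exchanged. In the fresh version $u$ is redrawn each time. In the persistent version the *level* $s$, equal to $u$ times the current weight, is kept. The pair chain is reversible for the measure equal to $x\,\mathbb P(X\in dx)$ on site 0 and $y\,\mathbb P(Y\in dy)$ on site 1, times $du$ in the persistent version. Let $G(X,Y)$ be the smallest constant such that, for this chain,
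$$\mathcal E(\mathbf 1_{\text{site }1},h)^2\le G(X,Y)\,\mathcal V(h)\quad\text{for all }h\in L^2. \tag{1}$$
It is symmetric in its arguments, and $G(cX,cY)=c\,G(X,Y)$.

**Theorem 1.** *Suppose that for every $z=(\theta,\xi)$ with $r=r(z)>0$ and $\sigma(z)=(\theta',\xi')$,*
$$2\,G(T_\theta,\,rT_{\theta'})\le\Gamma\,\tau(\theta)\tau(\theta')\min(1,r). \tag{2}$$
*Then, for every $R$ and every $f$,*
$$v(f,Q_1)+v(f)\le\Gamma\,v(f,P).$$
*Moreover, $\mathrm{Var}_{Q_1}(\bar f_m)\le2\,\mathrm{Var}_P(\bar f_n)$ whenever $m\ge\Gamma n$.*

All proofs are in the appendix. The argument for Theorem 1 is a finite-time relative of the variational formulas for asymptotic variances (Kipnis and Varadhan, 1986; Huang and Mao, 2020). If $X$ and $Y$ are both Bernoulli$(\tau)$, then $G=\tau^2/\{2(1-\tau)\}$. So $G$ involves the *odds* of acceptance, as is familiar for lifted walks on a line (Syed et al., 2022). The task is to find how fast $G$ can grow with $M$.

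For the fresh version the growth is linear. Define
$$a(\lambda)=\sum_{n\ge1}\frac{e^{-\lambda}\lambda^n}{n!}\,\frac n{2n-1},\qquad 
\kappa=\sup_{\lambda>0}\frac{2a(\lambda)}{\lambda\{1-a(\lambda)\}}. \tag{3}$$
Numerically $\kappa\approx2.342$, attained near $\lambda=0.85$. The proofs use only the definition and the bound $\kappa\ge7/3$, which is verified in the appendix.

**Theorem 2.** *Every fresh sampler with $M$ pseudo-samples satisfies*
$$v(f,Q_1)+v(f)\le\frac{\kappa M}{1-\bar\tau}\,v(f,P).$$
*For each $\bar\tau\in(0,1)$ we have $\Gamma^{\rm fr}_M(\bar\tau)\sim\kappa M$ as $M\to\infty$.*

**Corollary 3.** *For every fresh sampler and every $M$,*
$$C^{\rm ser}_{Q_1}\le\frac\kappa{1-\bar\tau}\,C^{\rm ser}_P\qquad\text{and}\qquad C^{\rm par}_{Q_1}\le\frac\kappa{1-\bar\tau}\,C^{\rm par}_P .$$
*No smaller constant can replace $\kappa$ for all $\bar\tau$ and $M$.*

The factor of two therefore fails for non-reversible samplers, but only narrowly when matches are rare. Appendix B gives a bound of the same form for general kernels. For the persistent version the situation is different.

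**Theorem 4.** *Every persistent sampler with $M$ pseudo-samples satisfies*
$$v(f,Q_1)+v(f)\le M(1-\bar\tau)^{-M}\,v(f,P).$$
*Conversely, with $p_k=\mathbb P\{\mathrm{Bin}(M,\bar\tau)\ge k\}$,*
$$\Gamma^{\rm pe}_M(\bar\tau)\ge\frac1{M\bar\tau^2}\sum_{k=1}^M\frac{p_k^2}{1-p_k}. \tag{4}$$
*For each $\bar\tau\in(0,1)$ we have $\Gamma^{\rm pe}_M(\bar\tau)\sim(1-\bar\tau)^{-M}/(M\bar\tau^2)$ as $M\to\infty$.*

At $M=1$ the two bounds agree and give $\Gamma_1^{\rm pe}=1/(1-\bar\tau)$. So persistence achieves little with one pseudo-sample, and by Corollary 3 many pseudo-samples achieve little without persistence. With $\bar\tau=0.1$ and $M=100$, a fresh sampler saves at most a factor of about 2.6 in running time, while (4) shows that a persistent one can save a factor of more than 370.

The mechanism is easiest to see for a flat target. A fresh test is sensitive to the relative error of $T'$, which decays only like $M^{-1/2}$. A persistent chain whose level $uT$ lies below $1/M$ rejects only when all $M$ pseudo-samples miss, and for large $M$ it spends a fraction of about $1/(M\tau)$ of its time at such levels.

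### 2.1 A random-walk example

The gain in Theorem 4 does not require a flat or smooth likelihood. Let $\Theta=\mathbb R^d/\mathbb Z^d$ carry the uniform prior, and let $\tau$ be any measurable function with $0<\tau_{\min}\le\tau\le\bar\tau$. For an integer $L\ge2$, take $\xi\sim\mathcal N(0,I_d)$ and $\sigma(\theta,\xi)=(\theta+\xi/L,-\xi)$. Then $r=1$, and $Q_M$ is random-walk ABC-MCMC with step size $1/L$. Let $f(\theta)=\cos(2\pi\theta_1)$.

**Proposition 5.** *There are constants $c,C>0$, depending only on $d$, $\tau_{\min}$ and $\bar\tau$, such that the following hold.*

*(a) Every fresh sampler, for every $M$, has $Mv(f,P)\ge cL^2$.*

*(b) Every persistent sampler has $Mv(f,P)\ge cL^2(1-\bar\tau)^M$.*

*(c) Take $M=\lceil8\log(4L)/\tau_{\min}\rceil$. Let $R$ redraw $(\xi,u)$ with probability $1/L$, and negate $\xi$ otherwise. This persistent sampler has $v(g,P)\le CL\,v(g)$ for all $g\in L^2(\pi_K)$, and $Mv(f,P)\le CL\log L$.*

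The sampler in (c) thus beats every single-pseudo-sample version of Algorithm 1 with this proposal by a factor of order at least $L/\log L$. By (b), a running time of order $L\log L$ requires $M\ge(1-o(1))\log L/|\log(1-\bar\tau)|$.

## 3 Discussion

With the standard accept/reject test, the advice to use one pseudo-sample holds in a strong form. Reversible ABC-MCMC with one pseudo-sample is within a small constant of every fresh sampler built on the same proposal, so there is little to gain from tuning the momentum, the scan order or $M$. With a persistent uniform the advice can fail by an unbounded factor. Proposition 5 then suggests taking $M$ just large enough that a whole trajectory is likely to pass without a rejection.

These results have limits. They hold the proposal fixed, and the example of Section 2.1 models a situation in which steps must be short. They ignore burn-in and discounted simulation costs. They also assume a fixed number of new, independent pseudo-samples at each proposal. This excludes random numbers of pseudo-samples (Lee and Łatuszyński, 2014) and methods that retain the simulator's random numbers (Meeds et al., 2015; Alenlöv et al., 2021). Finally, we do not know the best constant for non-uniform kernels.

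## A Proofs

**Proof of Theorem 1.** Let $c_K=\int\tau\,d\pi$. On $\{r=0\}$ the kernel $H$ does not move. For $z$ with $r(z)>0$, consider the pair chain with $X=T_\theta$ and $Y=r(z)T_{\theta'}$. Identify weight $x$ at site 0 with the state $(z,x)$, and weight $y$ at site 1 with $(\sigma z,y/r(z))$. Under this identification $H$ acts as the pair chain. For $F\ge0$,
$$\int_{r>0}F\,d\rho=\frac12\int_{r>0}\{F(z)+r(z)F(\sigma z)\}\,\rho(dz).$$
Marking the quantities of the pair chain with a subscript $z$, we obtain
$$\mathcal E_H(g,h)=\frac1{2c_K}\int_{r>0}\mathcal E_z(g,h)\,\rho(dz),\qquad
\mathcal V_H(h)=\frac1{2c_K}\int_{r>0}\mathcal V_z(h)\,\rho(dz). \tag{5}$$

Let $g\in L^2(\pi_K)$. Then $\mathcal E_z(g,h)=\{g(\theta')-g(\theta)\}\,\mathcal E_z(\mathbf 1_{\text{site }1},h)$, so (1) gives $2\mathcal E_z(g,h)-\mathcal V_z(h)\le G(X,Y)\{g(\theta')-g(\theta)\}^2$. The chain $Q_1$ has $T\equiv1$, and its Dirichlet form is
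$$\mathcal E_{Q_1}(g,g)=\frac1{2c_K}\int\tau(\theta)\tau(\theta')\min(1,r)\{g(\theta')-g(\theta)\}^2\,\rho(dz).$$
Hence (2) and (5) imply
$$\mathcal V_H(h)\ge2\mathcal E_H(g,h)-\tfrac\Gamma2\,\mathcal E_{Q_1}(g,g)\quad\text{for all }h\in L^2(\mu). \tag{6}$$

Assume $\pi_K(f)=0$ and put $S_n=n\bar f_n$. Write the run as $Z_0,Z_1',Z_1,Z_2',\dots$, where $Z_t'\sim H(Z_{t-1},\cdot)$ and $Z_t\sim R(Z_t',\cdot)$. Define $h_{n+1}=0$ and $h_t=f+RHh_{t+1}$, so that $h_t(Z_t')=\mathbb E[\sum_{k=t}^nf(\theta^{(k)})\mid Z_t']$. The Doob martingale of $S_n$ starts at $Hh_1(Z_0)$, and its increment at the $t$-th test is $h_t(Z_t')-Hh_t(Z_{t-1})$. Discarding the increments due to $R$ gives
$$\mathrm{Var}\,S_n\ge\|Hh_1\|^2+\sum_{t=1}^n\mathcal V_H(h_t).$$

Since $R$ preserves $\mu$ and does not change $g$, we have $\langle g,Rh\rangle=\langle g,h\rangle$ for every $h$. Thus $\langle g,h_t\rangle=\langle g,f\rangle+\langle g,Hh_{t+1}\rangle$, and telescoping yields $\sum_t\mathcal E_H(g,h_t)=n\langle g,f\rangle-\langle g,Hh_1\rangle$. Applying (6) and completing the square,
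$$\mathrm{Var}\,S_n\ge2n\langle f,g\rangle-\|g\|^2-\tfrac{n\Gamma}2\,\mathcal E_{Q_1}(g,g). \tag{7}$$
Choose $g=n\{I+\frac{n\Gamma}2(I-Q_1)\}^{-1}f$. If $\nu_f$ is the spectral measure of $f$ under $Q_1$, this gives
$$\mathrm{Var}_P(\bar f_n)\ge\int\frac{\nu_f(dx)}{1+n\Gamma(1-x)/2}. \tag{8}$$
Multiply by $n$ and let $n\to\infty$. The first claim follows from monotone convergence and the spectral formula $v(f,Q_1)+v(f)=2\int(1-x)^{-1}\nu_f(dx)$.

For the second claim, $\mathrm{Var}_{Q_1}(\bar f_m)=\int m^{-2}\sum_{i,j\le m}x^{|i-j|}\,\nu_f(dx)$. The integrand is at most 1. It is also at most $(1+x)/\{m(1-x)\}$ for $x\ge0$, and at most $1/m$ for $x<0$. With $y=m(1-x)/2$ it is therefore at most $\min(1,1/y)\le2/(1+y)$. Comparison with (8) completes the proof. ∎

Theorem 2 needs two lemmas. Put $\phi(y)=y$ for $0\le y\le1$, and $\phi(y)=y/(2y-1)$ for $y\ge1$.

**Lemma 6.** *Let $t(x)=\mathbb E\,\phi(Y/x)$. The fresh pair chain satisfies*
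$$G(X,Y)\le\mathbb E[X]\,\sup_{x>0}\frac{t(x)}{1-t(x)}.$$

*Proof.* We may assume that neither weight is almost surely zero and that the supremum is finite. Let $h_0,h_1$ be the restrictions of $h$ to the two sites, and set $j=\min(X,Y)\{h_1(Y)-h_0(X)\}$. This vanishes when $XY=0$, and we read $0/0$ as $0$. Then $\mathcal E(\mathbf 1_{\text{site }1},h)=\mathbb Ej$. From $\mathcal V(h)=2\mathcal E(h,h)-\|(I-H)h\|^2$ we get
$$\mathcal V(h)=2\,\mathbb E\frac{j^2}{\min(X,Y)}-\mathbb E\frac{\mathbb E(j\mid X)^2}X-\mathbb E\frac{\mathbb E(j\mid Y)^2}Y. \tag{9}$$

Bound the last expectation by $\mathbb E[j^2/Y]$, and note that $2/\min(x,y)-1/y=1/\{x\phi(y/x)\}$ for $x,y>0$. By Cauchy–Schwarz, $\mathbb E(j\mid X)^2\le t(X)\,\mathbb E\{j^2/\phi(Y/X)\mid X\}$. Therefore
$$\mathcal V(h)\ge\mathbb E\Big[\mathbb E(j\mid X)^2\,\frac{1-t(X)}{X\,t(X)}\Big].$$
A second use of Cauchy–Schwarz gives $(\mathbb Ej)^2\le\mathcal V(h)\,\mathbb E[Xt(X)/\{1-t(X)\}]$. ∎

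**Lemma 7.** *Let $N\sim\mathrm{Bin}(M,\tau)$ with $0<\tau<1$, and let $t(x)=\mathbb E\,\phi(N/x)$. Then $t$ attains its maximum at some $k\in\{1,\dots,M\}$, and*
$$\frac{t(k)}{1-t(k)}\le\frac\kappa2\cdot\frac{M\tau}{1-\tau}.$$

*Proof.* For $n\ge1$, the function $x\mapsto\phi(n/x)$ is convex and increasing on $(0,n]$, and convex and decreasing on $[n,\infty)$. This proves the first claim.

Put $\gamma=\kappa/2$. At $\lambda=6/7$ we have $e^\lambda\{2a(\lambda)-1\}\ge-1+\lambda+\lambda^2/6+\lambda^3/30>0$. So $a(6/7)>1/2$, and $\gamma\ge7/6$.

Now let $\lambda=M\tau/(1-\tau)$ and $\phi_n=\phi(n/k)$. The numbers $w_n=\binom Mn(\lambda/M)^n$ are proportional to $\mathbb P(N=n)$, and $w_n\le\lambda w_{n-1}/n$. We must show that
$$\Sigma:=\sum_{n\ge0}w_n\{\phi_n-\gamma\lambda(1-\phi_n)\}\le0 .$$

*Case $k\ge2$.* For $1\le n\le k$ we have $w_n\phi_n\le\lambda w_{n-1}/k$. So the terms with $n\le k$ sum to at most
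$$\frac\lambda k\sum_{n<k}w_n\{1-\gamma(k-n)\}\le-\frac\lambda k\{(\gamma-1)w_{k-1}+(2\gamma-1)w_{k-2}\}. \tag{10}$$
For $n>k$ we have $\phi_n/(1-\phi_n)=n/(n-k)\le k+1$. This settles the case $\gamma\lambda\ge k+1$, so suppose $\gamma\lambda<k+1$.

For $n\ge k+2$ we have $w_n\phi_n\le\lambda w_{n-1}/(2n-k)\le\lambda w_{n-1}(1-\phi_{n-1})$. Hence the terms with $n>k$ sum to at most $w_{k+1}(k+1)/(k+2)$. Repeated use of $w_{n-1}\ge nw_n/\lambda$ gives
$$\frac\lambda kw_{k-1}\ge\gamma w_{k+1},\qquad\frac\lambda kw_{k-2}\ge\gamma^2\,\frac{k-1}{k+1}\,w_{k+1}.$$
With (10) and $\gamma\ge7/6$, this yields
$$\Sigma\le w_{k+1}\Big\{\frac{k+1}{k+2}-\frac7{36}-\frac{49}{27}\cdot\frac{k-1}{k+1}\Big\}.$$
The subtracted terms total more than $3/4$ when $k=2$, and more than $1$ when $k\ge3$. So $\Sigma\le0$.

*Case $k=1$.* Write $w_n=c_n\lambda^n/n!$, where $c_n=\prod_{i=0}^{n-1}(1-i/M)_+$. Then
$$\Sigma=(1-\gamma)\lambda+\sum_{n\ge2}c_nb_n,\qquad b_n=\frac{\lambda^n}{n!}\cdot\frac{n-\gamma\lambda(n-1)}{2n-1}.$$
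If $\gamma\lambda\ge3/2$, then $b_n\le0$ for $n\ge3$, while $b_2=\lambda^2(2-\gamma\lambda)/6\le\lambda/6\le(\gamma-1)\lambda$. So $\Sigma\le0$.

If $\gamma\lambda<3/2$, then $\lambda<9/7$, $b_2\ge\lambda^2/12$ and $b_3\ge0$. For $n\ge4$,
$$-b_n\le\frac{\lambda^n}{n!}\cdot\frac{n-3}{2(2n-1)}\le\frac{\lambda^n}{n!}\cdot\frac{n-2}{24}.$$
Since $1-c_2=1/M$ and $0\le1-c_n\le\binom n2/M$, it follows that
$$\sum_{n\ge2}(1-c_n)b_n\ge\frac{\lambda^2}{48M}\{4-\lambda(e^\lambda-1)\}\ge0 .$$
Hence $\Sigma\le(1-\gamma)\lambda+\sum_{n\ge2}b_n=e^\lambda[a(\lambda)-\gamma\lambda\{1-a(\lambda)\}]$, which is nonpositive by (3). ∎

**Proof of Theorem 2.** *Upper bounds.* By symmetry and homogeneity it suffices to check (2) for $r\ge1$. Write $\tau'=\tau(\theta')$, which we may take to be positive. The weight $rT_{\theta'}$ is a multiple of $N\sim\mathrm{Bin}(M,\tau')$, so Lemmas 6 and 7 give
$$\frac{2\,G(T_\theta,rT_{\theta'})}{\tau(\theta)\tau'}\le\frac{2t(k)}{\tau'\{1-t(k)\}}\le\frac{\kappa M}{1-\tau'}. \tag{11}$$
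Theorem 1 now gives the first claim.

Fix $\tau_0\in(0,\bar\tau)$. For $\tau'\le\tau_0$, (11) is at most $\kappa M/(1-\tau_0)$. For $\tau'\in[\tau_0,\bar\tau]$, use $1-t(k)\ge\mathbb E|N-k|/(2M)$. The largest atom of $N$ tends to zero uniformly on this range, so $\min_k\mathbb E|N-k|\to\infty$ uniformly, and the middle term of (11) is $o(M)$. Letting $\tau_0\downarrow0$ gives $\limsup_M\Gamma_M^{\rm fr}/M\le\kappa$.

*Lower bound.* Fix $\lambda>0$ and take $M$ large. Let $\Theta=\{-1,0,1\}$, with $\tau(\pm1)=\bar\tau$, $\tau(0)=\lambda/M$, and prior proportional to $(1,\,2M\bar\tau,\,1)$. Let $\xi=-\theta$ at the two ends, and let $\xi$ be uniform on $\{\pm1\}$ at the center. Take $\sigma(\theta,\xi)=(\theta+\xi,-\xi)$, so that $r=M\bar\tau$ at the ends. Let $R$ negate $\xi$ at the center and do nothing at the ends. Then $P$ is a guided walk. Take $f(\theta)=\theta$.

Both $P$ and $Q_1$ are finite and irreducible, and $f$ has mean zero and vanishes at the center. By the regenerative formula for asymptotic variances, each asymptotic variance equals $\pi_K(\{\pm1\})$ times that of the chain observed only at the ends. A symmetric chain on $\{\pm1\}$ that switches with probability $p$ has asymptotic variance $(1-p)/p$. For $Q_1$ the observed chain is of this form, with $p=\lambda/(2M)$.

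Now consider $P$ as $M\to\infty$. The estimates at the ends, both stationary and proposed, converge in probability to $\bar\tau$. The number $N$ of matches in a proposal to the center converges in law to Poisson$(\lambda)$, and $rT'=\bar\tau N$. In the limit, the walk enters the center exactly when $N\ge1$. It then tries the far end and the near end alternately, each try succeeding with probability $1/N$. It leaves by the far end with probability
$$\frac{1/N}{1-(1-1/N)^2}=\frac N{2N-1}.$$
So the observed signs converge, in finite-dimensional distributions, to the symmetric chain with $p=a(\lambda)$.

To pass to asymptotic variances, note that $\mathbb P(N=0)$ and $\mathbb P(N=1)$ are bounded below. If $N=0$, the observed chain stays put. If $N=1$, it enters the center with probability at least $\bar\tau$, and at the next step reaches the far end with sub-probability law $\min(1,T'/\bar\tau)\,\mathbb P(T_1\in dT')$. The mass of this law tends to one. The two-step observed kernel therefore satisfies a Doeblin condition uniformly in large $M$, so its autocovariances are uniformly geometrically bounded. By dominated convergence,
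$$\frac{v(f,Q_1)}{M\,v(f,P)}\longrightarrow\frac{2a(\lambda)}{\lambda\{1-a(\lambda)\}}.$$
Taking the supremum over $\lambda$ completes the proof. Corollary 3 follows from the definitions, with $\bar\tau\downarrow0$ for its last statement. ∎

**Proof of Theorem 4.** *Upper bounds.* In terms of the level $s$, the invariant measure of the persistent pair chain on site 0 is $\mathbf 1_{\{0<s<x\}}\mathbb P(X\in dx)\,ds$, and similarly on site 1. Put $A_s=\mathbb P(X>s)$ and $B_s=\mathbb P(Y>s)$. Where both are positive, put
$$D_s=\mathbb E\{h_1(Y,s)\mid Y>s\}-\mathbb E\{h_0(X,s)\mid X>s\},$$
and put $D_s=0$ elsewhere. Then $\mathcal E(\mathbf 1_{\text{site }1},h)=\int A_sB_sD_s\,ds$.

From $(x,s)$ at site 0 the chain moves with probability $B_s$. Conditioning on whether it moves, the one-step variance of $h$ is at least $B_s(1-B_s)[\mathbb E\{h_1(Y,s)\mid Y>s\}-h_0(x,s)]^2$. Integrate over $x>s$, apply Jensen's inequality, and add the corresponding bound for site 1. This gives $\mathcal V(h)\ge\int A_sB_s(2-A_s-B_s)D_s^2\,ds$. By Cauchy–Schwarz,
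$$G(X,Y)\le\int_0^\infty\frac{A_sB_s}{2-A_s-B_s}\,ds .$$

As before take $r\ge1$, with $\tau=\tau(\theta)$ and $\tau'=\tau(\theta')$ positive. Write $p_k(\tau)=\mathbb P\{\mathrm{Bin}(M,\tau)\ge k\}$. The integrand increases with $B_s$, and $B_s\le p_1(\tau')$. Hence
$$\frac{2\,G(T_\theta,rT_{\theta'})}{\tau\tau'}\le\frac2{M\tau\tau'}\sum_{k=1}^M\frac{p_k(\tau)\,p_1(\tau')}{2-p_k(\tau)-p_1(\tau')}\le\frac{2M}{(1-\tau)^M+(1-\tau')^M}, \tag{12}$$
using $\sum_kp_k(\tau)=M\tau$ and $p_1(\tau')\le M\tau'$. Theorem 1 gives the first claim.

For the asymptotics, put $e_M=(1-\bar\tau)^M$ and fix $\tau_0\in(0,\bar\tau)$. If $\min(\tau,\tau')\le\tau_0$, then (12) is at most $2M(1-\tau_0)^{-M}=o(1/(Me_M))$. Otherwise the middle term of (12) is at most
$$\frac2{M\tau_0^2}\Big\{\frac1{2e_M}+\sum_{k=2}^M\frac1{1-p_k(\bar\tau)}\Big\}.$$
For some $c=c(\bar\tau)>0$ we have $1-p_2(\bar\tau)\ge cMe_M$, and $1-p_k(\bar\tau)\ge cM^2e_M$ for $3\le k\le M$. So the sum is $O(1/(Me_M))$. Letting $\tau_0\uparrow\bar\tau$ gives $\limsup_MM\bar\tau^2e_M\Gamma^{\rm pe}_M\le1$.

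*Lower bound.* Let $\Theta=\mathbb Z/L\mathbb Z$ with uniform prior and $\tau\equiv\bar\tau$. Let $\xi$ be uniform on $\{\pm1\}$ and $\sigma(\theta,\xi)=(\theta+\xi,-\xi)$. Let $R$ redraw $(\xi,u)$ with probability $\alpha>0$, and negate $\xi$ otherwise.

Put $k=\lfloor uMT\rfloor+1$. A proposal is accepted exactly when it has at least $k$ matches. The value of $k$ changes only at redraws, and under $\mu$ it has law $p_k/(M\bar\tau)$. Between redraws, the walk continues in its direction with probability $p_k$ at each step, and otherwise stays put and turns around. Its increments $\Delta_t\in\{-1,0,1\}$ therefore have mean zero and asymptotic variance
$$s_\alpha^2=\sum_{k=1}^M\frac{p_k}{M\bar\tau}\Big\{p_k+2\sum_{t\ge1}(1-\alpha)^tp_k^2(2p_k-1)^{t-1}\Big\}\ \xrightarrow[\alpha\downarrow0]{}\ \frac1{M\bar\tau}\sum_{k=1}^M\frac{p_k^2}{1-p_k}.$$

Let $\omega=2\pi/L$ and $f(\theta)=\cos(\omega\theta)$. The lag-$t$ autocovariance of $f$ is $\frac12\mathrm{Re}\,\mathbb E\,e^{i\omega(\Delta_1+\dots+\Delta_t)}$. The increments are driven by $(\xi,T,k)$, a finite, irreducible, aperiodic chain that does not depend on $L$. Weight the transitions of this chain by $e^{i\omega\Delta}$. By perturbation of a simple eigenvalue, the resulting matrix has leading eigenvalue $1-s_\alpha^2\omega^2/2+o(\omega^2)$, with eigenprojection converging to the stationary one. The rest of its spectrum stays away from the unit circle. Summing the autocovariances gives $v(f,P)\sim2/(s_\alpha^2\omega^2)$ as $L\to\infty$.

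The chain $Q_1$ is a lazy simple random walk, with $v(f,Q_1)\sim2/(\bar\tau\omega^2)$. Letting $L\to\infty$ and then $\alpha\downarrow0$ proves (4). The term $k=1$ of (4) equals $(1-e_M)^2/(M\bar\tau^2e_M)$, which matches the upper bound. ∎

**Proof of Proposition 5.** We have $v(f)\ge\tau_{\min}/2$ and $\mathcal E_{Q_1}(f,f)\le2\pi^2/L^2$. By the spectral formula and Cauchy–Schwarz, $v(f,Q_1)+v(f)\ge2v(f)^2/\mathcal E_{Q_1}(f,f)\ge cL^2$. Theorems 2 and 4 now give (a) and (b).

For (c), put $\alpha=1/L$ and write $P=(1-\alpha)A+\alpha B$. Here $A$ is a test followed by negation, and $B$ is a test followed by a redraw. The chain observed just after redraws has the $\mu$-invariant kernel $U=\alpha\{I-(1-\alpha)A\}^{-1}B$, and
$$I-P=\{I-(1-\alpha)A\}(I-U). \tag{13}$$

Start just after a redraw, from any $(\theta,T)$. With probability $\tau_{\min}/2$ we have $u\le\tau_{\min}/2$, and then the level $uT$ is at most $\tau_{\min}/2$ until the next redraw. Independently, the number $\ell$ of tests up to that redraw lies in $[L,2L]$ with probability at least $e^{-1}-e^{-2}$. For such $\ell$, the point $\theta+\ell\xi/L$ has a density bounded below by a positive constant depending only on $d$.

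By Chernoff's bound, each new estimate is at most $\tau_{\min}/2$ with probability at most $e^{-M\tau_{\min}/8}\le1/(4L)$. So, on the events above and given $\xi$, the first $\ell-1$ proposals are all accepted with probability at least $1/2$. The last is accepted whenever its estimate exceeds $\tau_{\min}/2$. Thus, from every state, $U^2$ dominates a constant multiple of
$$d\theta\ \mathbf 1_{\{T>\tau_{\min}/2\}}\,\mathbb P(T_\theta\in dT)\ q(d\xi)\ du,$$
a measure of mass at least $1/2$. This is a Doeblin condition with a constant $c_0>0$ that does not depend on $L$.

Consequently $U^{2k}-\mu$ has norm at most $2(1-c_0)^k$ on $L^\infty(\mu)$, and at most $2$ on $L^1(\mu)$. By interpolation its norm on $L^2(\mu)$ is at most $2(1-c_0)^{k/2}$. So $I-U$ has a bounded inverse on mean-zero functions, uniformly in $L$. By (13), $\|(I-P)^{-1}\|\le CL$ on that space. For mean-zero $g$ we conclude that $v(g,P)=2\langle g,(I-P)^{-1}g\rangle-\|g\|^2\le2CL\,v(g)$. ∎

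## B Analysis of General Kernels

Here the weights $W_\theta\ge0$ are arbitrary, subject to $0<\int\tau\,d\pi<\infty$. This covers any ABC kernel, and any pseudo-marginal algorithm that averages independent, identically distributed importance weights. Let
$$\mathrm{dist}(x,y)=\frac{|x-y|}{\max(x,y)},\qquad \beta=\inf_\theta\,\inf_{x>0}\ \mathbb E\,\mathrm{dist}(W_\theta,x),$$
with $\mathrm{dist}(0,0)=0$. For positive arguments $\mathrm{dist}(x,y)=1-e^{-|\log(x/y)|}$, so this is a metric on $[0,\infty)$ bounded by one. For the uniform kernel, $\beta=1-\sup\tau$. For a Gaussian kernel and a scalar summary whose density is bounded uniformly in $\theta$, $\beta$ tends to one as the bandwidth shrinks.

**Theorem 8.** *Suppose that $\beta>0$, and let $P$ be a fresh sampler in which $R$ changes neither $\theta$ nor $T$. Then, for all $f\in L^2(\pi_K)$,*
$$v(f,Q_1)+v(f)\le\frac{60M}\beta\,v(f,P).$$

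*Proof.* Now $Q_1$ is a reversible chain on pairs $(\theta,w)$, with stationary law $\mu_1$, so the function $g$ in (7) must be allowed to depend on $w$. We use the size-biased embedding of Sherlock et al. (2017). For $g\in L^2(\mu_1)$, put
$$\tilde g(\theta,T)=\mathbb E\{W_{\theta,1}\,g(\theta,W_{\theta,1})\mid T_\theta=T\}/T .$$
This is a conditional expectation under the law proportional to $\pi(d\theta)\,w_1\prod_i\mathbb P(W_\theta\in dw_i)$. Hence $\|\tilde g\|_\mu\le\|g\|_{\mu_1}$ and $\langle f,\tilde g\rangle_\mu=\langle f,g\rangle_{\mu_1}$. Also, $R$ does not change $\tilde g$.

Fix $z$ with $r=r(z)>0$. Let $X$ and $Y$ be the averages of $X_i=W_{\theta,i}$ and $Y_i=rW_{\theta',i}$, and put $\Delta=g(\theta',Y_1/r)-g(\theta,X_1)$. We may assume that neither average is almost surely zero. It suffices to show that
$$\mathcal E_z(\tilde g,h)^2\le\frac{30M}\beta\,\mathbb E\{\min(X_1,Y_1)\Delta^2\}\,\mathcal V_z(h). \tag{14}$$
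Indeed, (5) then gives (6) with $\mathcal E_H(\tilde g,h)$ in place of $\mathcal E_H(g,h)$ and with $\Gamma=60M/\beta$. Inequalities (7) and (8) follow as before.

*Step 1.* Define $j$ as in Lemma 6. Equation (9) can be rewritten as
$$\mathcal V_z(h)=\mathbb E\frac{j^2\,\mathrm{dist}(X,Y)}{\min(X,Y)}+\mathbb E\frac{\mathrm{Var}(j\mid X)}X+\mathbb E\frac{\mathrm{Var}(j\mid Y)}Y .$$
Put $D_X(x)=\mathbb E\,\mathrm{dist}(x,X)$, and define $D_Y$ likewise. Condition on $Y=y>0$, and let $(X',j')$ be an independent copy of $(X,j)$. The triangle inequality and $j^2\le2j'^2+2(j-j')^2$ give
$$\mathbb E\{j^2D_X(X)\}\le\mathbb E\{j^2\,\mathrm{dist}(X,y)\}+\mathbb E\{j^2\,\mathrm{dist}(X',y)\}\le3\,\mathbb E\{j^2\,\mathrm{dist}(X,y)\}+4\,\mathrm{Var}\,j .$$
Divide by $y$, integrate, and add the symmetric inequality. This gives
$$\mathbb E[j^2b]\le6\,\mathcal V_z(h),\qquad b=\frac{D_X(X)}Y+\frac{D_Y(Y)}X. \tag{15}$$

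*Step 2.* Let $D_*=\inf_{x>0}D_X(x)$. By the triangle inequality, any two variables with the law of $X$ are at expected distance at most $2D_*$. Put $X^-=X-X_1/M$ and $p=\mathrm{dist}(X,X^-)=X_1/(MX)$. If $X_1'$ is an independent copy of $X_1$, then
$$\mathrm{dist}(X,\,X^-+X_1'/M)\ge p\,\mathrm{dist}(X_1,X_1').$$
Taking expectations gives $\beta\,\mathbb Ep\le2D_*$. In particular $D_*>0$, and
$$\mathbb ED_X(X^-)\le\mathbb ED_X(X)+\mathbb Ep\le2D_*(1+1/\beta).$$
Now $p\le D_X(X)+D_X(X^-)$, and $X^-$ is independent of $X_1$. So on $\{X_1>0\}$,
$$\mathbb E\Big\{\frac{X_1}{X\,D_X(X)}\,\Big|\,X_1\Big\}\le M\Big\{1+\frac{\mathbb ED_X(X^-)}{D_*}\Big\}\le\frac{5M}\beta. \tag{16}$$
The same bound holds for $Y$.

*Step 3.* Let $\zeta=X_1Y_1/(XY)$, so that $\mathbb E(\zeta\mid X,Y)=1$ when $XY>0$. By the definition of $\tilde g$, we have $\mathcal E_z(\tilde g,h)=\mathbb E[j\zeta\Delta]$. Cauchy–Schwarz gives
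$$\mathcal E_z(\tilde g,h)^2\le\mathbb E[\zeta j^2b]\ \mathbb E[\zeta\Delta^2/b]=\mathbb E[j^2b]\ \mathbb E\frac{X_1Y_1\Delta^2}{XD_X(X)+YD_Y(Y)}.$$
In the last factor, condition on $(X_1,Y_1)$. Keep only the term of the denominator that corresponds to the larger of $X_1$ and $Y_1$, and apply (16). This bounds the factor by $(5M/\beta)\,\mathbb E\{\min(X_1,Y_1)\Delta^2\}$. Together with (15), this proves (14). ∎
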